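\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lie}{\mathcal{L}}
\allowdisplaybreaks

\title{The Sharp Asymptotic Margin for Sample-and-Hold Safety with a Smooth Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safeguarding controller can be adjusted so that its sample-and-hold implementation never leaves the safe set, provided the input acts on the barrier function at every boundary state. This paper removes that hypothesis. We consider $C^2$ control-affine dynamics, exact state samples, and a compact safe set defined by one $C^3$ barrier function with nonzero gradient on the boundary. Under compact convex input constraints, a barrier margin of $JT^2/18+O(T^3)$ suffices for sampling time $T$, where $J$ is a one-sided bound on a third-order derivative. The constant $18$ is optimal. For unconstrained inputs and small adjustments of a continuous safeguarding controller, we then determine the coefficient of $T^2$ in the least margin of each system. We also give a test for safety with no margin at all: positivity of the third time derivative of the barrier function on an explicit part of the boundary is sufficient, and nonnegativity is necessary. Linear systems and adaptive cruise control illustrate the test.
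\end{abstract}

\section{Introduction}

Control barrier functions (CBFs)~\cite{ames} certify safety for controllers that follow the state continuously. A digital controller instead holds each input for a sampling time $T$, and the state can cross the boundary of the safe set before the next update. When no violation is acceptable, a designer needs to know whether some sampling time prevents it, and how much slack the continuous-time design must provide. We call this slack in the barrier condition the \emph{margin}.

One line of work tolerates violations that vanish with $T$~\cite{taylor}. Another excludes them by tightening the barrier condition. The tightening may come from Lipschitz bounds or reachable sets~\cite{singletary,breeden,zhang,usevitch}, from a buffer on the predicted barrier value~\cite{tan}, or from Taylor remainders~\cite{liu,xiao}. For example, Breeden, Garg, and Panagou~\cite[Thm.~3]{breeden} require the margin $\eta T/2$ on the boundary, where $\eta$ is a one-sided bound on the second time derivative of the barrier function $h$. (Their quadratic ``physical margin'' is a different quantity, the width of a boundary layer.) They leave higher-order improvements for future work.

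Bahati, Ong, and Ames~\cite{boa} give a structural condition for safety without violations. If $\|\Lie_gh\|\ge\mu>0$ on the boundary, an adjusted nominal controller keeps the original safe set invariant for sampling times of order $\mu$. This control authority is often absent. It fails, for instance, for every smooth compact safe set of an underactuated system with a constant input matrix; see~\cite{brunke}.

This paper improves the theorem of~\cite{boa} for $C^2$ dynamics and a compact safe set with a regular $C^3$ barrier function. Theorem~\ref{thm:margin} shows that a margin of order $T^2$ suffices, with an optimal constant. Under the control authority of~\cite{boa}, this raises the sampling time from order $\mu$ to order $\sqrt\mu$. The main result, Theorem~\ref{thm:main}, assumes neither control authority nor a margin. It concerns small adjustments of a continuous safeguarding controller, with inputs that are unconstrained or satisfy Assumption~\ref{as:sat}. The outcome is governed by the third time derivative $\dddot h$ on an explicit set $\Zc_0$ of boundary states:
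\begin{itemize}
\item If $\dddot h>0$ on $\Zc_0$, fast sampling is violation-free with zero margin.
\item If $\inf_{\Zc_0}\dddot h=-J_*<0$, no sampling time is violation-free with zero margin. The least margin is asymptotic to $J_*T^2/18$ as $T$, and then the size of the adjustment, tend to zero.
\end{itemize}
To our knowledge, the quadratic margin, its constant, and this test are new. Compared with~\cite{boa}, we need a smoother plant, and our feedback uses the model and may be discontinuous.

Several ingredients are borrowed. The fixed-point argument follows Kakutani's proof of the minimax theorem~\cite{kakutani}. Correcting a controller for its motion during the hold is standard in sampled-data redesign~\cite{nesic,grune}. Sample-and-hold invariance under a strictly inward input is classical, cf.~\cite{clarke}, and steering along a direction of positive curvature is familiar from second-order attainability conditions~\cite{soravia}.

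\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\mathbb B(x,r)$ is the closed ball of radius $r$ about $x$. Definiteness of a square matrix refers to its symmetric part.

\section{Safety for Sample-and-Hold Systems}

This section fixes the setting and recalls the result that we improve. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U,
\end{equation}
where $U\subseteq\R^m$ is nonempty, closed, and convex. The safe set is $\Cc=\{x:h(x)\ge0\}$.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $f$ and $g$ are $C^2$, and $h$ is $C^3$.
\end{assumption}

Let $\phi(t,x,u)$ be the flow of~\eqref{eq:sys} under a constant input $u$. A dot over a function of $(x,u)$ denotes its derivative along this flow, \emph{with $u$ frozen}. Writing $b=(\Lie_gh)^\top$, we have
\[
\dot h(x,u)=\Lie_fh(x)+b(x)^\top u .
\]
The functions $\dot h$, $\ddot h$, $\dddot h$ are polynomials in $u$ whose coefficients are $C^2$, $C^1$, $C^0$ in $x$, respectively.

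\begin{definition}[Safe Hold]
An input $u\in U$ is a \emph{safe hold of length $T$} at $x\in\Cc$ if $\phi(t,x,u)\in\Cc$ for all $t\in[0,T]$.
\end{definition}

A feedback sampled with period $T$ renders $\Cc$ forward invariant exactly when it selects a safe hold of length $T$ at every $x\in\Cc$. The same feedback is then safe under aperiodic sampling with gaps at most $T$. It need not be continuous for the trajectories to be well defined.

The result of~\cite[Thms.~3 and~4]{boa} starts from a Lipschitz controller $k$ satisfying the barrier condition $\dot h(x,k(x))\ge-\alpha(h(x))$, with $\alpha$ an extended class-$\mathcal K$ function. It holds the input
\begin{equation}\label{eq:boa}
u=k(x)+b(x)/\varepsilon,\qquad\varepsilon>0 .
\end{equation}
Under Lipschitz and boundedness assumptions, if $\|b\|\ge\mu>0$ on $\partial\Cc$, then $\Cc$ is forward invariant for $T$ below a multiple of $\mu$. For small $T$, a barrier condition also holds between samples.

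We will use the following fact for $C^1$ scalar functions $e$ and $\lambda\ge0$:
\begin{equation}\label{eq:comp}
e(0)\ge0\ \text{ and }\ \dot e\ge-\lambda|e|\quad\Longrightarrow\quad e\ge0 .
\end{equation}
Indeed, $\exp(-\lambda t)e(t)$ is nondecreasing wherever $e<0$.

\section{Violation-Free Safety with a Margin}

A margin lets us choose a good input for any single state. The difficulty is that one input must serve a whole arc, and the arc depends on that input. We resolve this by choosing an input that is good at the worst instant of its own arc.

\subsection{Choosing the Held Input}

We work with a function $\Psi(x,u)$ that measures slack in a barrier condition, such as $\dot h+\alpha(h)$.

\begin{lemma}[Worst-Instant Selection]\label{lem:fix}
Let Assumption~\ref{as:smooth} hold, and let $V\subseteq U$ be nonempty, compact, and convex. Fix $x$ and $T>0$, and suppose $\phi(t,x,u)$ exists and lies in a set $\Sc$ for all $(t,u)\in[0,T]\times V$. Let $\Psi$ be $C^2$ near $\Sc\times V$ and affine in $u$. Suppose that, for some $\rho,J\ge0$,
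\begin{equation}\label{eq:hyp}
\max_{v\in V}\Psi(y,v)\ge\rho,\qquad \ddot\Psi(y,u)\ge-J
\end{equation}
for all $y\in\Sc$ and $u\in V$. Then for every $\tau\in\R$ there is $u\in V$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:parab}
\Psi(\phi(t,x,u),u)\ge\rho-\tfrac J2(t-\tau)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
G(t,u)=\Psi(\phi(t,x,u),u)+\tfrac J2(t-\tau)^2
\]
is continuous, and it is convex in $t$ by~\eqref{eq:hyp}. To each $(s,u)\in[0,T]\times V$ assign the set
\[
\Big(\argmin_{t\in[0,T]}G(t,u)\Big)\times\{v\in V:\Psi(\phi(s,x,u),v)\ge\rho\}.
\]
Both factors are nonempty and convex, and continuity gives a closed graph. By Kakutani's theorem~\cite{kakutani}, a correspondence with these properties from a compact convex subset of Euclidean space to itself has a fixed point. At a fixed point $(s,u)$,
\[
G(t,u)\ge G(s,u)\ge\Psi(\phi(s,x,u),u)\ge\rho
\]
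for all $t\in[0,T]$, which is~\eqref{eq:parab}.
\end{proof}

\begin{remark}[Computing the Input]
Suppose a Lipschitz map $\bar k:\Sc\to V$ satisfies $\Psi(y,\bar k(y))\ge\rho$. For small $T$, the equation $u=\bar k(\phi(s,x,u))$ defines a contraction in $u$, with a solution $u(s)$ continuous in $s$. Put $q(s)=\partial_tG(s,u(s))$. Take $s=0$ if $q(0)\ge0$, take $s=T$ if $q(T)\le0$, and otherwise take a zero of $q$. Then $u(s)$ satisfies~\eqref{eq:parab}. The held input is thus $\bar k$ evaluated at a predicted state, with a look-ahead time found by scalar root finding.
\end{remark}

\subsection{A Square-Root Sampling Time}

Centering the parabola in~\eqref{eq:parab} at $T/2$ preserves the barrier condition. For invariance alone, the better center is $T/3$.

\begin{theorem}[Safety with a Quadratic Margin]\label{thm:margin}
In the setting of Lemma~\ref{lem:fix}, let $x\in\Cc$, and suppose $\dot h\ge\Psi-\lambda|h|$ on $\Sc\times V$ for some $\lambda\ge0$. If
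\begin{equation}\label{eq:18}
\rho\ge\frac{JT^2}{18}\Big(1+\frac49\lambda T\Big),
\end{equation}
then $V$ contains a safe hold of length $T$ at $x$. If $\rho\ge JT^2/8$, then $V$ contains a safe hold of length $T$ along which $\Psi\ge0$.
\end{theorem}

\begin{proof}
Take $u$ from Lemma~\ref{lem:fix} with $\tau=T/3$, and set $H(t)=h(\phi(t,x,u))$. On $[0,T]$, the cubic $P(t)=\frac J6t^2(T-t)$ satisfies
\[
0\le P\le\frac{2JT^3}{81},\qquad
\dot P=\frac{JT^2}{18}-\frac J2\Big(t-\frac T3\Big)^2 .
\]
By~\eqref{eq:parab} and~\eqref{eq:18}, the difference $e=H-P$ obeys
\[
\dot e\ge\rho-\frac{JT^2}{18}-\lambda|H|\ge\lambda P-\lambda|H|\ge-\lambda|e| .
\]
Hence $H\ge P\ge0$ by~\eqref{eq:comp}. For the second claim take $\tau=T/2$. Then $\Psi\ge0$ along the hold, and~\eqref{eq:comp} applies to $H$.
\end{proof}

The theorem uses no nominal controller and no bound on $\dot\Psi$. If $\Psi=\dot h+\alpha(h)$, with $\alpha\in C^2$ and $|\alpha(s)|\le\lambda|s|$, its second claim preserves the original barrier condition between samples. A different choice of $\Psi$ requires a margin only on $\partial\Cc$.

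\begin{assumption}[Regular Compact Safe Set]\label{as:compact}
The set $\Cc$ is nonempty and compact, and $\nabla h\ne0$ wherever $h=0$.
\end{assumption}

Now $\partial\Cc=\{h=0\}$ is a compact $C^3$ hypersurface, so the nearest-point projection $\pi$ onto it is well defined and $C^2$ nearby~\cite{foote}. Fix a closed $r$-neighborhood $\Nc$ of $\partial\Cc$ on which this holds and $\|y-\pi(y)\|$ is at most a constant times $|h(y)|$. Define
\begin{equation}\label{eq:proj}
\Psi(y,u)=\dot h(\pi(y),u).
\end{equation}
For each bounded set of inputs there is $\lambda>0$ with
\begin{equation}\label{eq:close}
|\dot h(y,u)-\Psi(y,u)|\le\lambda|h(y)|,\qquad y\in\Nc .
\end{equation}

\begin{corollary}[Margin on the Boundary]\label{cor:sqrt}
Let Assumptions~\ref{as:smooth} and~\ref{as:compact} hold, let $U$ be compact, and suppose $\max_{u\in U}\dot h(x,u)\ge\rho>0$ on $\partial\Cc$. With $\Psi$ from~\eqref{eq:proj}, let $J>0$ bound $-\ddot\Psi$ from above on $\Nc\times U$. Let $\nu>0$ bound the speed of~\eqref{eq:sys} on $(\Cc\cup\Nc)\times U$. Then every $x\in\Cc$ has a safe hold of length
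\[
T=\min\Big\{\frac r{3\nu},\ \frac2\lambda,\ 3\sqrt{\frac\rho J}\Big\}.
\]
\end{corollary}

\begin{proof}
If $x$ is farther than $\nu T$ from $\partial\Cc$, every input is safe. Otherwise all arcs of duration $T$ from $x$ stay in $\Nc$. Since $1+4\lambda T/9\le2$, Theorem~\ref{thm:margin} applies with $\Sc=\Nc$ and $V=U$.
\end{proof}

The constants $r,\nu,\lambda,J$ depend only on $h$, $U$, and $C^2$ bounds for $f$ and $g$. In the setting of~\cite{boa}, let $U$ be a ball containing $\mathbb B(k(x),1)$ for all $x\in\partial\Cc$. The input $k+b/\|b\|$ shows that we may take $\rho=\mu$, so a sampling time of order $\sqrt\mu$ is safe.

\subsection{Optimality of the Constants}\label{sec:example}

For $J>0$ and $T\le1$, consider
\begin{equation}\label{eq:model}
\dot\theta=1,\qquad\dot y=\rho+\theta u-\tfrac J2\theta^2,\qquad h=y .
\end{equation}
Condition~\eqref{eq:hyp} holds with $\Psi=\dot h$, $\Sc=\{|\theta|\le1\}$, and $V=[-J/2,J/2]$, and here $\lambda=0$. From $(\theta,y)=(-T/3,0)$,
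\begin{align*}
\dot y(0)&=\rho-JT^2/18-uT/3,\\
y(T)/T&=\rho-JT^2/18+uT/6 .
\end{align*}
A safe hold makes both quantities nonnegative. This forces $\rho\ge JT^2/18$, even if all $u\in\R$ are allowed. From $\theta=-T/2$, the values of $\Psi$ at the two ends of the hold sum to $2(\rho-JT^2/8)$. Thus neither $18$ nor $8$ can be increased in Theorem~\ref{thm:margin}.

Next replace $\rho$ in~\eqref{eq:model} by $\mu u_2$, where $u_2$ is a second input, so that $\|b\|\ge\mu$. With $|u_2|\le1$, the state $(-T/3,0)$ has a safe hold of length $T$ exactly when $T\le\sqrt{18\mu/J}$. In contrast, the adjustment~\eqref{eq:boa} of $k=(J\theta/2,0)$ gives
\[
\frac{y(T)}T=\frac1\varepsilon\Big(\mu^2-\frac{T^2}{18}\Big)-\frac{JT^2}{12}.
\]
This is negative for every $\varepsilon$ once $T\ge\sqrt{18}\,\mu$. The square-root rate therefore cannot be obtained by tuning~\eqref{eq:boa}.

\section{Violation-Free Safety Without Control Authority}

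The example shows that $18$ is optimal in the worst case. This section finds the margin that each individual system needs, and gives a test for when it needs none. Throughout, $\Psi$ is given by~\eqref{eq:proj}.

\subsection{Critical Boundary States}

We ask of the nominal controller only that it be continuous and never point outward.

\begin{assumption}[Nominal Controller]\label{as:nom}
The map $k:\Cc\to U$ is continuous, and $\dot h(x,k(x))\ge0$ on $\partial\Cc$.
\end{assumption}

The \emph{critical states} are the boundary states at which no input points strictly inward:
\[
\Zc=\{z\in\partial\Cc:\dot h(z,u)\le0\text{ for all }u\in U\}.
\]
For $U=\R^m$, these are the boundary states with $\Lie_gh=0$ and $\Lie_fh=0$. At $z\in\Zc$, write $u_z=k(z)$, $b_z=b(z)$, and
\[
\beta_z=Db(z)\big(f(z)+g(z)u_z\big),\qquad\Gamma_z=Db(z)\,g(z).
\]

\begin{lemma}[Derivatives at a Critical State]\label{lem:crit}
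Let Assumptions~\ref{as:smooth}--\ref{as:nom} hold and $z\in\Zc$. Then $\dot h(z,u_z)=0$, and $b_z^\top w\le0$ whenever $u_z+w\in U$. There is $\gamma\in\R$ such that, for all $w\in\R^m$,
\begin{align}
\nabla_x\dot h(z,u_z)&=\gamma\nabla h(z),\label{eq:grad}\\
\ddot h(z,u_z+w)&=\gamma b_z^\top w+\beta_z^\top w+w^\top\Gamma_zw.\label{eq:second}
\end{align}
Moreover, $\ddot\Psi(z,u_z)=\dddot h(z,u_z)$.
\end{lemma}

\begin{proof}
The first two claims follow from Assumption~\ref{as:nom} and the definition of $\Zc$. For $x\in\partial\Cc$ they give
\begin{align*}
0&\le\dot h(x,k(x))\\
&\le\dot h(x,u_z)+(b(x)-b_z)^\top(k(x)-u_z)\\
&=\dot h(x,u_z)+o(\|x-z\|).
\end{align*}
The derivative of $\dot h(\cdot,u_z)$ at $z$ is therefore nonnegative in every tangent direction, and hence zero in all of them. This is~\eqref{eq:grad}. Differentiating $\dot h(\cdot,u_z)+b^\top w$ along $f+gu_z+gw$ gives~\eqref{eq:second}.

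Taking $w=0$ shows that $h(\phi(t,z,u_z))=O(|t|^3)$. By~\eqref{eq:close}, $\Psi$ and $\dot h$ differ by $O(|t|^3)$ along this arc. Both are $C^2$ in $t$, so their second derivatives agree at $t=0$.
\end{proof}

The quadratic term in~\eqref{eq:second} can sometimes bend a trajectory into $\Cc$. The states that matter are those where it cannot do so independently of the linear terms.

\begin{definition}[Rigid State]
A state $z\in\Zc$ is \emph{rigid} if there is $c>0$ such that
\begin{equation}\label{eq:rigid}
w^\top\Gamma_zw\le c\big(|b_z^\top w|+\|w\|\,|\beta_z^\top w|\big)
\end{equation}
whenever $u_z+w\in U$ and $\|w\|\le1$. The set of rigid states is $\Zc_0$.
\end{definition}

If $u_z$ is interior to $U$, then $b_z=0$, and rigidity is equivalent to
\begin{equation}\label{eq:semidef}
w^\top\Gamma_zw\le0\quad\text{whenever }\beta_z^\top w=0 .
\end{equation}
Indeed, \eqref{eq:rigid} implies~\eqref{eq:semidef} by scaling, and the converse is immediate if $\beta_z=0$. If $\beta_z\ne0$, removing from $w$ its component along $\beta_z$ changes $w^\top\Gamma_zw$ by at most $2\|\Gamma_z\|\|w\||\beta_z^\top w|/\|\beta_z\|$, so~\eqref{eq:semidef} gives~\eqref{eq:rigid}.

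Input constraints call for one further hypothesis.

\begin{assumption}[Saturated Critical States]\label{as:sat}
Every $z\in\Zc$ with $u_z\in\partial U$ is rigid.
\end{assumption}

This is vacuous for $U=\R^m$, the setting of~\cite{boa}. It holds for any $U$ when $g$ is constant and $h$ is concave, because $\Gamma_z=g^\top\nabla^2h(z)g$. It also holds when $U$ is a ball and $b_z\ne0$ at the saturated critical states, because $\|w\|^2$ is then at most a multiple of $|b_z^\top w|$.

\subsection{The Least Margin}

To vary the margin, fix a $C^2$ vector field $p$ with $\Lie_ph=1$ on $\partial\Cc$, for example $\nabla h/\|\nabla h\|^2$ near $\partial\Cc$. The system
\begin{equation}\label{eq:shift}
\dot x=f(x)+g(x)u+\rho\,p(x)
\end{equation}
adds exactly $\rho$ to $\dot h$ on the boundary, and $\rho=0$ recovers~\eqref{eq:sys}.

\begin{definition}[Least Margin]
For $\delta,T>0$, call $\rho\ge0$ \emph{sufficient} if, for~\eqref{eq:shift}, every $x\in\Cc$ has a safe hold of length $T$ in $U\cap\mathbb B(k(x),\delta)$. The \emph{least margin} $\rho_\delta(T)$ is the infimum of the sufficient values.
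\end{definition}

Thus $\delta$ limits the adjustment of the nominal controller. Set
\[
J_*=\max\Big\{0,\ \sup_{z\in\Zc_0}\big(-\dddot h(z,u_z)\big)\Big\},
\]
with $J_*=0$ if $\Zc_0$ is empty. We can now state the main result.

\begin{theorem}[Third-Derivative Test and Sharp Margin]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:sat} hold.

\emph{(a)} Suppose $\dddot h(z,u_z)>0$ for all $z\in\Zc_0$. For each $\delta>0$ there are $T,\Lambda>0$ and a feedback $\Cc\to U$ within $\delta$ of $k$ that renders $\Cc$ forward invariant for~\eqref{eq:sys} whenever the sampling gaps are at most $T$. The barrier condition $\dot h\ge-\Lambda h$ holds along its trajectories.

\emph{(b)} For each $\delta>0$,
\begin{equation}\label{eq:upper}
\limsup_{T\to0}\frac{\rho_\delta(T)}{T^2}\le\frac{J_*}{18},
\end{equation}
and this bound is sharp:
\begin{equation}\label{eq:lower}
\lim_{\delta\to0}\ \liminf_{T\to0}\frac{\rho_\delta(T)}{T^2}=\frac{J_*}{18}.
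\end{equation}
If $J_*>0$, there is $\delta>0$ such that no feedback within $\delta$ of $k$ renders $\Cc$ forward invariant for~\eqref{eq:sys}, whatever the sampling time.

\emph{(c)} Suppose $\Gamma_z$ is negative definite for all $z\in\Zc$. Then $\rho_\delta(T)/T^2\to J_*/18$ as $T\to0$, for every $\delta>0$. If also $J_*>0$, no bounded feedback renders $\Cc$ forward invariant for~\eqref{eq:sys}, whatever the sampling time.
\end{theorem}

\begin{proof}
\emph{Step 1: Safe holds near each boundary state.}
Fix $\delta>0$, and fix $J\ge0$ such that $\dddot h(z,u_z)>-J$ on $\Zc_0$. We consider only $\rho\in[0,1]$ and inputs of norm at most $\max_\Cc\|k\|+\delta$. For~\eqref{eq:shift}, the function~\eqref{eq:proj} becomes $\Psi_\rho=\Psi+\rho$. It satisfies the analogue of~\eqref{eq:close} with one $\lambda$ for all these $\rho$ and $u$. Its derivatives $\dot\Psi_\rho$ and $\ddot\Psi_\rho$ along~\eqref{eq:shift} are continuous in $(y,u,\rho)$. Let $\nu$ bound the speed on $\Cc\cup\Nc$, and put
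\begin{equation}\label{eq:rhoT}
\rho=\frac{JT^2}{18}\Big(1+\frac49\lambda T\Big).
\end{equation}

For each $z\in\partial\Cc$ we choose a small ball $\Sc_z=\mathbb B(z,r_z)\subseteq\Nc$ with $\|k-k(z)\|\le\delta/2$ on $\Cc\cap\Sc_z$. We show that, for all small $T$, each $x\in\Cc\cap\mathbb B(z,r_z/2)$ has a safe hold within $\delta/2$ of $k(z)$, hence within $\delta$ of $k(x)$. Once $\nu T<r_z/2$, all arcs from such $x$ stay in $\Sc_z$. By~\eqref{eq:comp}, a hold along which $\Psi_\rho\ge0$ is safe.

\emph{Case 1: $z\notin\Zc$.}
Some input points strictly inward at $z$. A convex combination of it with $k(z)$ gives $u\in U\cap\mathbb B(k(z),\delta/2)$ with $\Psi(z,u)>0$. For small $r_z$ we have $\Psi_\rho(\cdot,u)\ge0$ on $\Sc_z$.

\emph{Case 2: $z\in\Zc\setminus\Zc_0$.}
By Assumption~\ref{as:sat}, $u_z$ is interior to $U$. Hence $b_z=0$ and~\eqref{eq:semidef} fails. Choose $w$ with $\beta_z^\top w=0$ and $w^\top\Gamma_zw>0$. Scale it so that $\|w\|<\delta/2$ and both $u_z\pm w$ are interior to $U$. The two resulting velocities at $z$ are tangent to $\partial\Cc$, so $D\pi(z)$ fixes them. By~\eqref{eq:second},
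\[
\dot\Psi(z,u_z\pm w)=\ddot h(z,u_z\pm w)=w^\top\Gamma_zw>0 .
\]
At $x$, hold $u=k(\pi(x))\pm w$, with the sign chosen so that $\pm b(\pi(x))^\top w\ge0$. Assumption~\ref{as:nom} gives $\Psi_\rho(x,u)\ge0$. For small $r_z$ and $T$, continuity gives $u\in U\cap\mathbb B(u_z,\delta/2)$ and $\dot\Psi_\rho(\cdot,u)>0$ on $\Sc_z$. Thus $\Psi_\rho\ge0$ throughout the hold.

\emph{Case 3: $z\in\Zc_0$.}
Lemma~\ref{lem:crit} gives $\ddot\Psi(z,u_z)>-J$. Choose $\delta'\in(0,\delta/2]$ and $r_z$ so that, for all small $\rho$, we have $\ddot\Psi_\rho\ge-J$ on $\Sc_z\times V$, where $V=U\cap\mathbb B(u_z,\delta')$. Shrink $r_z$ until $k(\pi(y))\in V$ for all $y\in\Sc_z$. Then $\max_{v\in V}\Psi_\rho(y,v)\ge\rho$ on $\Sc_z$. Theorem~\ref{thm:margin}, applied to~\eqref{eq:shift}, provides a safe hold in $V$. If $J=0$, it provides one along which $\Psi\ge0$.

\emph{Step 2: Proof of (a) and~\eqref{eq:upper}.}
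The interiors of finitely many balls $\mathbb B(z,r_z/2)$ cover $\partial\Cc$. The rest of $\Cc$ is a compact subset of $\{h>0\}$, and there we hold $k(x)$. For small $T$, along these last holds $\dot h$ is bounded and $h$ is bounded below by a positive constant. Hence~\eqref{eq:rhoT} is sufficient for all small $T$. Letting $J\downarrow J_*$ proves~\eqref{eq:upper}.

Under the hypothesis of (a) we may take $J=0$, so $\rho=0$. The holds of Step~1 then satisfy $\dot h\ge-\lambda h$ by~\eqref{eq:close}. A larger constant $\Lambda$ also covers the remaining holds. This proves (a).

\emph{Step 3: Two necessary inequalities.}
If $J_*=0$, the remaining claims follow from~\eqref{eq:upper}. Otherwise fix $z\in\Zc_0$ with $J_z:=-\dddot h(z,u_z)>0$. Using the flow $\phi$ of~\eqref{eq:sys}, define the boundary state
\[
x_T=\pi\big(\phi(-T/3,z,u_z)\big).
\]
By Lemma~\ref{lem:crit}, $h$, $\dot h$, and $\ddot h$ vanish at $(z,u_z)$. The projection therefore moves the point by $O(T^3)$, and Taylor expansion along the arc gives
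\begin{align*}
\dot h(x_T,u_z)&=-J_zT^2/18+o(T^2),\\
\ddot h(x_T,u_z)&=J_zT/3+o(T),\\
b(x_T)&=b_z-T\beta_z/3+O(T^2).
\end{align*}

Let $\rho$ be sufficient. To bound it from below, we may assume $\rho\le J_zT^2$. There is a safe hold $u_z+w$ at $x_T$, with $\|w\|\le2\delta$ for small $T$. Let $H(t)$ be the value of $h$ along this hold for~\eqref{eq:shift}.

Write $E$ for any quantity bounded in absolute value by $c_1\|w\|+o(1)$. Here $o(1)\to0$ as $T\to0$, uniformly in $w$ and $\rho$, and $c_1$ is uniform over any bounded range of $\delta$. Then
\begin{align*}
\dot H(0)&=\rho-\tfrac1{18}J_zT^2+b_z^\top w-\tfrac T3\beta_z^\top w+ET^2,\\
\ddot H(0)&=\tfrac13J_zT+\gamma b_z^\top w+\beta_z^\top w+w^\top\Gamma_zw+ET,\\
\dddot H(t)&=-J_z+E,\qquad 0\le t\le T .
\end{align*}
The first line follows from the expansions above. For the second, note that $\ddot h(x,u_z+w)-\ddot h(x,u_z)$ is a polynomial in $w$ with $C^1$ coefficients and no constant term. Its value at $x_T$ thus differs from~\eqref{eq:second} by $O(T\|w\|)$, and the field $\rho p$ contributes $O(T^2)$. The third line holds because the third derivative is a polynomial in $(w,\rho)$ with continuous coefficients, evaluated within $O(T)$ of $z$.

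Since $H(0)=0$, safety requires $\dot H(0)\ge0$. It also requires
\[
0\le\frac{H(T)}T=\dot H(0)+\frac T2\ddot H(0)+\frac{T^2}6\dddot H(t')
\]
for some $t'\in[0,T]$. Put $D=\rho-J_zT^2/18$, and recall that $b_z^\top w\le0$. For $|\gamma|T\le1$, the two requirements give
\begin{align}
D+ET^2&\ge|b_z^\top w|+\tfrac T3\beta_z^\top w,\label{eq:n1}\\
D+ET^2&\ge\tfrac12|b_z^\top w|-\tfrac T6\beta_z^\top w-\tfrac T2w^\top\Gamma_zw.\label{eq:n2}
\end{align}

\emph{Step 4: Proof of (b) and (c).}
Let $c$ be as in~\eqref{eq:rigid}, and take $2\delta\le1$, $6c\delta\le1$, and $cT\le1$. If $\beta_z^\top w\ge0$, the right side of~\eqref{eq:n1} is nonnegative. If $\beta_z^\top w<0$, rigidity shows that the right side of~\eqref{eq:n2} is at least
\[
\tfrac12(1-cT)|b_z^\top w|+\tfrac T6(1-3c\|w\|)|\beta_z^\top w|\ge0 .
\]
In both cases $D\ge-(2c_1\delta+o(1))T^2$, so
\[
\liminf_{T\to0}\rho_\delta(T)/T^2\ge J_z/18-2c_1\delta .
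\]
The left side is monotone in $\delta$. Let $\delta\to0$, take the supremum over $z$, and use~\eqref{eq:upper} to obtain~\eqref{eq:lower}. In particular, for some $\delta>0$ the value $\rho=0$ is not sufficient for any small $T$. It is then not sufficient for any $T$, since a safe hold stays safe when shortened. This proves (b).

For (c), let $\delta$ be arbitrary, and choose $\kappa>0$ with $w^\top\Gamma_zw\le-\kappa\|w\|^2$ for all $w$. Adding~\eqref{eq:n1} to twice~\eqref{eq:n2} cancels $\beta_z^\top w$ and gives
\begin{align*}
3D&\ge\kappa T\|w\|^2-3c_1T^2\|w\|-o(T^2)\\
&\ge-\frac{9c_1^2}{4\kappa}T^3-o(T^2).
\end{align*}
Hence $\liminf_{T\to0}\rho_\delta(T)/T^2\ge J_z/18$. Taking the supremum over $z$ and using~\eqref{eq:upper} gives the limit. Finally, every bounded feedback on $\Cc$ lies within some $\delta$ of $k$, so the last claim follows as in (b).
\end{proof}

The control authority of~\cite{boa} makes $\Zc$ empty, so that only Case~1 occurs. Part (a) thus extends the invariance and barrier conclusions of that paper, in our smooth compact setting, and part (b) shows that its hypothesis is necessary up to strictness. Part (a) also yields an event-triggered law. Resampling at the infimum of the times when $\dot h<-\Lambda h$ would occur keeps $\Cc$ invariant, with inter-event times at least $T$.

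\begin{remark}[Limits of the Result]
The test is inconclusive when $\dddot h$ is nonnegative on $\Zc_0$ and vanishes somewhere on it. Derivatives at the critical states cannot decide this case in general. Consider the local model $\dot\theta=1$, $\dot y=\theta u-\chi(\theta)$, with $h=y$ and $k=\chi(\theta)/\theta$. For $\chi=0$, the input $u=0$ is always safe. For $\chi=\exp(-1/\theta^2)$, which has the same Taylor series at $\theta=0$, the state $(-T/2,0)$ has no safe hold of length $T$.

The restriction to one barrier function also matters. For $\dot\theta=1$ and $\dot y_\pm=\rho\pm(u-\theta)$, keeping both $y_\pm\ge0$ from the origin requires $|u|\le\rho$ and $|u-T/2|\le\rho$. The margin must then be at least $T/4$.
\end{remark}

\section{Application to Linear Systems and Cruise Control}

We evaluate the test in closed form in two settings, both with unconstrained inputs.

\subsection{Linear Systems}

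Let $\dot x=Ax+Bu$, with $B$ of full column rank, and let $h=(1-\|x\|^2)/2$. Suppose Assumption~\ref{as:nom} holds. Here $\Gamma_z=-B^\top B$ is negative definite, and
\[
\Zc_0=\Zc=\{z:\|z\|=1,\ B^\top z=0,\ z^\top Az=0\}.
\]
Equation~\eqref{eq:grad} reads $(A+A^\top)z+Bu_z=\gamma z$, and multiplying by $z^\top$ gives $\gamma=0$. So the velocity at $z$ is $-A^\top z$, and the gradient of $\dot h(\cdot,u_z)$ vanishes there. Its Hessian is $-(A+A^\top)$, which gives
\[
\dddot h(z,u_z)=-z^\top A(A+A^\top)A^\top z .
\]
The test is therefore independent of the nominal controller.

For example, take $\dot x_1=x_2$, $\dot x_2=\sigma x_2+u$, and $k=-x_1-\sigma x_2$. The continuous-time closed loop is the same rotation for every $\sigma$. The critical states are $(\pm1,0)$, where $\dddot h=-2\sigma$. For $\sigma<0$, fast sampling can keep the unit disc invariant with zero margin. For $\sigma>0$, no bounded feedback can do so at any sampling time, and the least margin is asymptotic to $\sigma T^2/9$.

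\subsection{Adaptive Cruise Control}

The model in~\cite{boa} has speed $x_2$, headway $x_3$, mass $M$, and leader speed $v_0$:
\[
\dot x_2=a:=(u-F_r)/M,\qquad\dot x_3=v_0-x_2 .
\]
The resistance is $F_r=f_0+f_1x_2+f_2x_2^2$ with $f_1>0$, and $h=x_3-1.8x_2^2$. Then $\dot h=v_0-x_2(1+3.6a)$, so control authority is lost at the boundary state $x_2=x_3=0$. This safe set is unbounded. However, Steps~1 and~2 are local, so they give a common sampling time on each compact subset of it.

The controller $k=F_r-M/3.6$ gives $\dot h=v_0$. For $v_0>0$ there are no critical states. For a stopped leader, standstill is critical and the margin is zero. There both factors of $\dot h$ vanish and $\dot a=-f_1a/M$, so
\[
\dddot h=-7.2\,a\dot a=\frac{f_1}{1.8M}>0 .
\]
The test is satisfied because of the viscous resistance $f_1$.

\section{Conclusion}

For $C^2$ dynamics and a compact safe set with one regular $C^3$ barrier function, violation-free sampling needs a margin of at most order $T^2$. For small adjustments of a continuous safeguarding controller, with inputs unconstrained or satisfying Assumption~\ref{as:sat}, the sharp coefficient is $J_*/18$. In that setting, a positive third derivative at the rigid states removes the need for a margin, and a negative one makes a margin unavoidable. Measurement errors, model errors, and saturated critical states that are not rigid remain to be treated.

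\end{document}
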